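\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\Vert #1 \Vert}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The Number of Measurements Needed for Near-Ideal\\ Behavior of Sorted $\ell_1$-Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ahsen and Vidyasagar \cite{AV} showed that minimizing a sorted $\ell_1$-norm with weights $\la_1\ge\dots\ge\la_n$ recovers $k$-sparse vectors in a ``near-ideal'' manner if the restricted isometry constant is of order $(\la_n/\la_1)^2/\sqrt k$. We determine, for all weights and to within a logarithm, how few measurements suffice when the matrix is arbitrary. The answer is $n\Gamma$, where $\Gamma$ is the value of an extremal problem for tensor products. Every matrix needs $cn\Gamma$ rows, and some matrix needs only $Cn\Gamma\log(e\log(en)/\Gamma)$. The logarithm disappears if the weights vanish beyond position $n^{1-\zeta}$. We also find the best order of the isometry condition. It turns out that isometry conditions and Gaussian matrices can both be wasteful by a power of $n$. In contrast, a single binary matrix is optimal to within $O(\log^2 n)$ for all symmetric norms at once.
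\end{abstract}

\section{Introduction}

The cost of $\ell_1$-norm minimization is well understood. In order to recover all $k$-sparse vectors in $\R^n$, where $k\ge2$, every matrix needs on the order of $k\log(en/k)$ rows \cite{FPRU}. A Gaussian matrix of this size works, and the restricted isometry property (RIP) proves that it does \cite{Candes,FR}.

In \cite{AV} the RIP argument is carried over to other penalties. One of these is the sorted $\ell_1$-norm of \cite{SLOPE}, also called SLOPE or OWL, which gives weight $\la_i$ to the $i$-th largest magnitude. Sufficient RIP conditions for arbitrary penalties were later given in \cite{TG}. For Gaussian designs, the error bounds in \cite{FN} depend on the ratio of $\la_1$ to the average weight. For the particular weights $\la_i\asymp\sqrt{\log(2n/i)}$, minimax rates are established in \cite{SC,BLT}. To our knowledge, no earlier work finds the number of measurements required by general weights when the matrix may be designed to suit them.

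That number is the limit of any improvement of \cite{AV} for this penalty, and it is the subject of this paper. We prove the following.
\begin{enumerate}
\item Every matrix needs $cn\Gamma$ rows, where $\Gamma$ depends only on $k$ and the weights.
\item This bound is attained to within a logarithm for all weights. It is attained to within a constant for all weights that vanish beyond position $n^{1-\zeta}$.
\item For each $m$, one matrix with $O(m\log^2n)$ rows succeeds with every symmetric norm and sparsity level for which some $m$-row matrix succeeds. A loss of $\log n$ is unavoidable here.
\item The best RIP condition is, in order of magnitude, that the constant be below the ratio of the mean of the trailing weights to the root mean square of the first $k$.
\end{enumerate}
As an illustration, let the penalty be the sum of the $n^{0.4}$ largest magnitudes, and fix $k$. Then the optimal number of rows is of order $n^{0.6}$. Every valid RIP condition demands a constant fraction of $n$ rows, and so do Gaussian matrices.

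Several ideas in the proofs are borrowed. Averaging over random signs and positions is a standard way to bound widths from below \cite{Gluskin}. Comparing a sum of independent variables with a sum of disjoint copies is the method of \cite{JS}. Deducing a null space inequality from a count of collisions in a sparse binary matrix comes from \cite{BGIKS}. The new step is to describe a null space by one vector $a$. Roughly speaking, every subspace of codimension $m$ contains vectors with a prescribed head $u$ and a tail no larger than $u\otimes a$ plus a Gaussian part, where $\nm a_2^2=O(m/n)$. Conversely, any prescribed $a$ can be forced on a whole subspace at nearly this price.

\section{Preliminaries}

The letters $c,C$ denote positive absolute constants whose values may vary. Logarithms are natural, and $L:=\log(en)$. For a finite array $z$, let $z_1^*\ge z_2^*\ge\cdots$ be the magnitudes of its entries, followed by zeros. Define
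\[
\nm z_{(N)}:=\sum_{i\le N}z_i^*,\qquad \nm z_{[N]}:=\Big(\sum_{i\le N}(z_i^*)^2\Big)^{1/2},\qquad \nm z_\la:=\sum_i\la_iz_i^*,
\]
where $\la$ is any nonincreasing nonnegative vector, also followed by zeros. We use the elementary identities
\begin{gather}
\nm z_{(N)}=\inf_{\tau>0}\Big\{N\tau+\sum_i(|z_i|-\tau)_+\Big\}
=\int_0^\infty\min\{N,\#\{i:|z_i|>y\}\}\,dy,\label{eq:kf}\\
\nm z_\la=\sum_N(\la_N-\la_{N+1})\nm z_{(N)}.\label{eq:abel}
\end{gather}
A seminorm is {\bf symmetric} if it is invariant under permutations and sign changes. By Ky Fan's dominance principle, if $\nm z_{(N)}\le\nm{z'}_{(N)}$ for all $N$, then the same inequality holds for every symmetric seminorm.

The array with entries $u_qa_i$ is denoted by $u\otimes a$. The triangle inequality gives $\nm{u\otimes a}_{(N)}\le\nm a_1\nm u_{(N)}$. Given $1\le k<n$, put
\[
\om:=(i^{-1/2})_{i\le n},\qquad \om':=((k+i)^{-1/2})_{i\le n-k},
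\]
and note that $\nm\om_2^2\le L$.

\begin{lemma}\label{lem:om}
For every vector $h$ and every $N\le n$, we have $\nm{h\otimes\om}_{(N)}\ge\frac14\nm h_{[k]}\nm{\om'}_{(N)}$.
\end{lemma}

{\bf Proof:} Assume $P:=\nm h_{[N]}>0$. For $q\le N$, pair $h_q^*$ with the first $p_q=\lceil N(h_q^*)^2/P^2\rceil$ entries of $\om$. This selects at most $2N$ entries of $h\otimes\om$, whose magnitudes add up to at least $\sum_qh_q^*\sqrt{p_q}\ge\sqrt NP$. Hence
\[
\nm{h\otimes\om}_{(N)}\ge\frac{\sqrt NP}2\ge\frac{N\nm h_{[k]}}{2\sqrt{N+k}}.
\]
Finally, $\nm{\om'}_{(N)}\le2(\sqrt{N+k}-\sqrt k)\le2N/\sqrt{N+k}$. $\qed$

\section{Problem Formulation}

Let $f$ be a norm on $\R^n$ and let $A\in\R^{m\times n}$. From $y=Ax+\eta$ with $\nm\eta_2\le\epsilon$, an estimate $\hat x$ is formed by minimizing $f(z)$ subject to $\nm{y-Az}_2\le\epsilon$. Let $x_S$ be the restriction of $x$ to $S$, and let $\sigma_k(x):=\min_{|S|=k}\nm{x_{S^c}}_1$.

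\begin{definition}
Following \cite{AV}, the pair $(A,f)$ is {\bf near ideal} of order $k$ if there are $D_0,D_2$, independent of $x,\eta,\epsilon$, such that every minimizer satisfies $\nm{\hat x-x}_2\le D_0\sigma_k(x)+D_2\epsilon$. The pair is {\bf weakly exact} of order $k$ if $f(x+h)\ge f(x)$ for all $k$-sparse $x$ and all $h\in\ker A$.
\end{definition}

A near-ideal pair is weakly exact, and our lower bounds need only the latter property. Weak exactness excludes nonzero $k$-sparse vectors from $\ker A$, so it implies $m\ge k$.

Now fix weights $\la_1\ge\dots\ge\la_n\ge0$ with $\la_1>0$. Let $m_k(\la)$ be the least $m$ for which some pair $(A,\nm\cdot_\la)$ is near ideal of order $k$. Write
\[
\la^0:=(\la_1,\dots,\la_k),\qquad \mu:=(\la_{k+1},\dots,\la_n),\qquad
G:=\sum_i\mu_i\sqrt{\frac{\log(en/i)}n}.
\]

\begin{definition}
A pair $(a,b)\in\R^n_+\times\R_+$ is {\bf admissible} for $(\la,k)$ if
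\begin{equation}\label{eq:adm}
\nm u_\la\le\nm{u\otimes a}_\mu+bG\nm u_2\qquad\text{for all }u\in\R^k.
\end{equation}
Its {\bf cost} is $\nm a_2^2+b^2$. The number $\Gamma=\Gamma_k(\la)$ is the smaller of $1$ and the infimum of the costs of admissible pairs.
\end{definition}

Since $\sum_{i\le n}\log(en/i)\le2n$, we have $G\le\sqrt2\nm\mu_2$. Choosing $u=\la^0$ in (\ref{eq:adm}) and applying Schwarz's inequality therefore gives
\begin{equation}\label{eq:energy}
\Gamma\ge\min\Big\{1,\frac{\nm{\la^0}_2^2}{3\nm\mu_2^2}\Big\}\ge\frac k{3n}.
\end{equation}

The next lemma, which is a routine null space argument, links recovery to $\ker A$.

\begin{lemma}\label{lem:nsp}
(i) If $(A,\nm\cdot_\la)$ is weakly exact, then $\nm{h_S}_\la\le\nm{h_{S^c}}_\mu$ for all $h\in\ker A$ and $|S|=k$.

(ii) Suppose that, for some $\gamma>0$, we have $f(x+h)\ge f(x)+\gamma\nm h_2$ for all $k$-sparse $x$ and all $h\in\ker A$. Then $(A,f)$ is near ideal.

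(iii) The pair $(A,\nm\cdot_\la)$ is near ideal if
\begin{equation}\label{eq:nsp}
3\nm{h_S}_\la\le\nm h_\mu\qquad\text{for all }h\in\ker A,\ |S|=k.
\end{equation}
\end{lemma}

{\bf Proof:} (i) Take $x$ with support $S$, with distinct magnitudes ordered like those of $h_S$, and with signs opposite to those of $h_S$. For small $t>0$,
\[
\nm{x+th}_\la=\nm x_\la-t\nm{h_S}_\la+t\nm{h_{S^c}}_\mu.
\]

(ii) Let $S$ attain $\sigma_k(x)$. Write $\hat x=x_S+h+e$ with $h\in\ker A$ and $e\perp\ker A$. Since $\nm{Ae}_2\le2\epsilon+\nm{Ax_{S^c}}_2$, the size of $e$ is at most a fixed multiple of $\epsilon+\sigma_k(x)$. The same holds for $h$, because
\[
f(x_S)+\gamma\nm h_2\le f(\hat x)+f(e)\le f(x_S)+f(x_{S^c})+f(e).
\]

(iii) Let $x$ be supported in $S$. By the rearrangement inequality,
\[
\nm{x+h}_\la\ge\nm{x+h_S}_\la+\nm{h_{S^c}}_\mu\ge\nm x_\la+\nm h_\mu-2\nm{h_S}_\la\ge\nm x_\la+\tfrac13\nm h_\mu.
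\]
Applying (\ref{eq:nsp}) to the $k$ largest entries gives $\nm h_\la\le\frac43\nm h_\mu$. Thus $\nm{x+h}_\la\ge\nm x_\la+\frac14\nm h_\la$, and (ii) applies. $\qed$

When $\epsilon=0$, the last inequality gives $\nm{\hat x-x}_\la\le8\min_{|S|=k}\nm{x_{S^c}}_\la$ for every $x$. We do not otherwise try to optimize $D_0$ and $D_2$.

\section{Some Known Results}

We quote four results.

\begin{theorem}\label{thm:rew}
(\cite[Lemma 1]{CLM}) Let $A\in\R^{m\times n}$ and $\alpha>0$. There is a diagonal matrix $D$ with entries in $[0,1]$, at most $m/\alpha$ of them different from $1$, such that the orthogonal projection $\Pi$ onto the row space of $AD$ satisfies $\Pi_{ii}\le\alpha$ for all $i$.
\end{theorem}

\begin{theorem}\label{thm:fn}
(Fuk--Nagaev inequality, see \cite{Nagaev}) If the $Y_q$ are independent and centered, and $\sum_q\E Y_q^2\le v$, then for all $t>0$,
\[
\Pr\Big\{\Big|\sum_qY_q\Big|\ge t\Big\}\le Ct^{-4}\sum_q\E Y_q^4+2e^{-ct^2/v}.
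\]
\end{theorem}

\begin{theorem}\label{thm:gordon}
(\cite{Gordon}) Let $T$ be a nonempty closed subset of the Euclidean unit sphere, and let $g$ be a standard Gaussian vector. Some matrix with at most $(\E\sup_{h\in T}\langle g,h\rangle)^2+2$ rows has a kernel that misses $T$.
\end{theorem}

Let $\delta_{2k}$ be the least $\delta$ such that $|\nm{Az}_2^2-\nm z_2^2|\le\delta\nm z_2^2$ for all $2k$-sparse $z$.

\begin{theorem}\label{thm:ripknown}
(\cite{Candes}, \cite[Theorem 6.8]{FR}) If $\delta_{2k}\le\delta\le2/3$, then $m\ge c\min\{n,k/\delta^2\}$, and every $h\in\ker A$ satisfies
\[
\nm h_{[k]}\le\frac{\sqrt2\,\delta}{1-\delta}\,\frac{\nm h_1}{\sqrt k}.
\]
\end{theorem}

\section{Main Results}

We now state the three main theorems.

\begin{theorem}\label{thm:lower}
For all $\la$ and $k$, if $A\in\R^{m\times n}$ and $(A,\nm\cdot_\la)$ is weakly exact of order $k$, then $m\ge cn\Gamma$.
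\end{theorem}

\begin{theorem}\label{thm:upper}
(a) For all $\la$ and $k$,
\[
m_k(\la)\le Cn\Gamma\log(eL/\Gamma).
\]
(b) If $\zeta>0$ and $\la_i=0$ for $i>n^{1-\zeta}$, then $m_k(\la)\le C_\zeta n\Gamma$, where $C_\zeta$ depends only on $\zeta$. The matrix can be taken to have entries in $\{0,1\}$.
\end{theorem}

\begin{theorem}\label{thm:univ}
For $1\le m\le n$, there is a matrix $U$ with entries in $\{0,1\}$ and at most $CmL\log(en/m)$ rows that has the following property. Let $f$ be any symmetric norm and let $k<n$. If $(A,f)$ is weakly exact of order $k$ for some $A\in\R^{m\times n}$, then $(U,f)$ is near ideal of order $k$.
\end{theorem}

Two remarks are in order. For the $\ell_1$-norm, $\Gamma\asymp k/n$ and $m_k\asymp k\log(en/k)$ when $2\le k\le n/L$. So the upper bound in Theorem \ref{thm:upper}(a) is attained by some weights, while by part (b) the lower bound is attained by others. Also, $\Gamma$ cannot be replaced by the simpler ratio in (\ref{eq:energy}). Section \ref{sec:spec} gives weights for which that ratio tends to zero although $cn$ rows are needed.

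The proofs rest on two lemmas. The first finds vectors with small tails in an arbitrary kernel.

\begin{lemma}\label{lem:small}
Let $A\in\R^{m\times n}$ with $m\le n/4$, and put $\rho=8m/n$. There is $a\in\R_+^n$, depending only on $A$, with $\nm a_2^2\le2\rho$ and the following property. For every $k\le m$ and $u\in\R_+^k$, there are random vectors $h\in\ker A$ and $X\in\R^n$, and random distinct indices $j_1,\dots,j_k$, such that $h=-X$ outside $\{j_1,\dots,j_k\}$,
\begin{equation}\label{eq:head}
\E|h_{j_q}|\ge u_q/2\quad(q\le k),\qquad \E\nm X_2^2\le\rho\nm u_2^2,
\end{equation}
and, for all $N\le n$,
\begin{equation}\label{eq:tail}
\E\nm X_{(N)}\le C\Big[\nm{u\otimes a}_{(N)}+\sqrt\rho\,\nm u_1+\sqrt\rho\,\nm u_2\,N\sqrt{\frac{\log(en/N)}n}\,\Big].
\end{equation}
\end{lemma}

{\bf Proof:} Apply Theorem \ref{thm:rew} with $\alpha=2m/n\le1/2$. The set $I=\{i:D_{ii}=1\}$ has at least $n/2$ elements. For $i\in I$ define $z^i$ by
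\[
e_i-z^i=\frac{D(e_i-\Pi e_i)}{1-\Pi_{ii}}\in\ker A.
\]
Then $z_i^i=0$ and $|z_j^i|\le2|\Pi_{ij}|$. Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$, it follows that
\begin{equation}\label{eq:rows}
\sum_j(z_j^i)^2\le\rho\quad\text{for each }i\in I,\qquad \sum_{i\in I}(z_j^i)^2\le\rho\quad\text{for each }j.
\end{equation}

Draw $i_1,\dots,i_k$ uniformly from $I$ and $\xi_1,\dots,\xi_k$ uniformly from $\{\pm1\}$, all independently. Set
\[
X=\sum_q\xi_qu_qz^{i_q},\qquad h=\sum_q\xi_qu_qe_{i_q}-X.
\]
Put $j_q=i_q$ if $i_q$ differs from all earlier draws, which has probability at least $1-2k/n\ge1/2$. Give the remaining $j_q$ unused indices. Conditionally on the draws, $\xi_qh_{i_q}$ has mean $u_q$. Together with (\ref{eq:rows}), this proves (\ref{eq:head}).

To prove (\ref{eq:tail}), assume $u\ne0$. Each $X_j$ is a sum of independent symmetric variables $Y_{qj}=\xi_qu_qz_j^{i_q}$. By (\ref{eq:rows}), its variance is at most $v=2\rho\nm u_2^2/n$. Fix $\tau>0$, and let $X_j'=\sum_qY_{qj}1_{\{|Y_{qj}|\le\tau\}}$. Take $t=\tau+C\sqrt{v\log(en/N)}$ with $C$ large. Integrating Theorem \ref{thm:fn} from $t$ to $\infty$ gives
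\[
\E(|X_j'|-t)_+\le C\tau^{-3}\sum_q\E\big[Y_{qj}^41_{\{|Y_{qj}|\le\tau\}}\big]+C\sqrt v\,N/n.
\]
Also $\nm X_{(N)}\le\nm{X-X'}_1+Nt+\sum_j(|X_j'|-t)_+$. Let $\nu$ be the measure that places mass $1/|I|$ at each of the numbers $|z_j^i|$. We obtain
\begin{equation}\label{eq:min}
\E\nm X_{(N)}\le C\Big[N\tau+\sum_q\int\min\Big\{u_qx,\frac{(u_qx)^4}{\tau^3}\Big\}d\nu(x)+N\sqrt{v\log(en/N)}\Big].
\end{equation}
For $y>0$ we have
\[
\min\{y,y^4/\tau^3\}\le5\int_1^\infty(2ry-\tau)_+\,r^{-5}\,dr,
\]
as is seen by integrating only over $[r_0,2r_0]$, where $r_0=\max\{1,\tau/y\}$.

Let $\bar a$ be the nonincreasing rearrangement, on $(0,\infty)$, of the function $(x,r)\mapsto2rx$ under the measure $d\nu(x)\,r^{-5}dr$, $r\ge1$. This function depends only on $A$. It vanishes beyond $n$, and $\int\bar a^2=2\int x^2d\nu\le2\rho$. Put $a_i=\bar a(i)$, so that $\nm a_2^2\le2\rho$. Since $\int_0^1\bar a\le\sqrt{2\rho}$, the sum in (\ref{eq:min}) is at most
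\[
5\sum_q\int_0^\infty(u_q\bar a(y)-\tau)_+\,dy\le5\sqrt{2\rho}\,\nm u_1+5\sum_{q,i}(u_qa_i-\tau)_+.
\]
Taking the infimum over $\tau$ and using (\ref{eq:kf}) yields (\ref{eq:tail}). $\qed$

{\bf Proof of Theorem \ref{thm:lower}:} Since $\Gamma\le1$, we may assume $m\le c_0n$ for a small absolute constant $c_0$. Let $u\in\R_+^k$ be nonincreasing, and apply Lemma \ref{lem:small}. By (\ref{eq:head}) and Lemma \ref{lem:nsp}(i), $\frac12\nm u_\la\le\E\nm X_\mu$. Multiply (\ref{eq:tail}) by $\mu_N-\mu_{N+1}$ and sum over $N$, using $N\sqrt{\log(en/N)}\le\sum_{i\le N}\sqrt{\log(en/i)}$. The result is
\[
\tfrac12\nm u_\la\le C\big[\nm{u\otimes a}_\mu+\sqrt\rho\,\mu_1\nm u_1+\sqrt\rho\,G\nm u_2\big].
\]
Now $\mu_1\nm u_1\le\nm u_\la$, and $C\sqrt\rho\le1/4$ if $c_0$ is small. Hence $(4Ca,4C\sqrt\rho)$ is admissible, and its cost is $O(m/n)$. $\qed$

The second lemma goes in the opposite direction.

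\begin{lemma}\label{lem:spread}
Let $a\in\R_+^n$ with $\nm a_2^2\le\beta$, where $0<\beta\le1$, and let $1\le s\le n$ be an integer. Put
\[
R=1+\frac{\log(1/\beta)}{\log(en/s)}.
\]
There is a matrix with entries in $\{0,1\}$ and at most $Cn\beta R$ rows such that every $h$ in its kernel satisfies
\begin{equation}\label{eq:spread}
\nm{h\otimes a}_{(N)}\le\nm h_{(N)}\qquad\text{for all }N\le s.
\end{equation}
\end{lemma}

{\bf Proof:} We assume $\beta\le1/2$ and prove (\ref{eq:spread}) with a factor $75$ on the right. The lemma follows by applying this to $75a$, or by using the identity matrix when $75^2\beta>1/2$.

{\it Step 1: Rounding.} Only the $s$ largest entries of $a$ matter, so discard the others. The entries above $\beta$ have sum at most $1$, and so do those not exceeding $1/s$. Together they contribute at most $2\nm h_{(N)}$.

Let $W$ be the set of powers of two in $(1/(2\beta),s]$. Each remaining entry lies in $(1/(2w),1/w]$ for some $w\in W$. Let $n_w$ be the number of such entries, and put $d_w=\lfloor n_w/w\rfloor+1$. Then
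\[
n_w\le d_ww\le2s,\qquad \sum_w\frac{d_w}w\le\sum_w\frac{n_w}{w^2}+\sum_w\frac1w\le8\beta.
\]
Let $\tilde a$ have $d_ww$ entries equal to $1/w$ for each $w\in W$. It suffices to ensure that $\nm{h\otimes\tilde a}_{(N)}\le73\nm h_{(N)}$ for $N\le s$.

{\it Step 2: The matrix.} Let $Q=\lceil360R\rceil$. For each $w\in W$, form $Qd_w$ independent {\it layers of width $w$}. In such a layer, the $n$ indices are thrown independently and uniformly into $\lceil n/w\rceil$ buckets. Each bucket is then cut into as few {\it cells} of size at most $w$ as possible. The rows of the matrix are the indicator vectors of all cells. A layer has at most $3n/w$ cells, so there are at most $24Q\beta n$ rows.

{\it Step 3: Collisions.} Put $H(t)=t\log(en/t)$ and $H(0)=0$. This function increases on $[0,n]$. A {\it configuration} consists of an integer $1\le M\le3n$, a nonempty index set $T$, a value $w_0\in W\cup\{\infty\}$, and sets $U_w\subseteq T$, such that $U_w=T$ for $w<w_0$ and $\sum_wd_ww|U_w|\le M$. Define
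\[
K=\sum_w\ \sum_{B}(|B\cap T|-1),
\]
where $B$ runs over the buckets that meet $U_w$ in all layers of width $w$.

In each layer, expose the indices of $U_w$ one at a time, and then the rest of $T$. Then $K$ counts the occasions on which an index lands in a bucket already occupied by a member of $U_w$. Each has conditional probability at most $w|U_w|/n$. With $\theta=\log(3en/M)\ge1$, this gives
\[
\E e^{\theta K}\le\exp(e^\theta|T|QM/n)\le e^{9Q|T|}.
\]
Write $J=H(|T|)+\sum_{w\ge w_0}H(|U_w|)$. By Markov's inequality,
\begin{equation}\label{eq:coll}
K\le9Q|T|+5J/\theta
\end{equation}
fails with probability at most $e^{-5J}$. There are at most $e^{H(t)}$ sets of size $t$, and $H(t)\ge L$ for $1\le t\le n$. Thus $\sum_{U\ne\emptyset}e^{-5H(|U|)}\le p:=e^{-4}n^{-3}$. The sum of $e^{-5J}$ over all configurations is therefore at most $3n\cdot n\cdot p(1+p)^n<1$. Fix an outcome for which (\ref{eq:coll}) holds for every configuration.

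{\it Step 4: Reduction to breakpoints.} Let $h$ be in the kernel. List the pairs $(i,w)$ with $h_i\ne0$ in decreasing order of $|h_i|/w$. A nonempty initial segment of this list has the form $\{(i,w):i\in S_w\}$. If $\tau>0$ is its last value, then $|h_i|\ge w\tau$ on $S_w$ and $|h_i|\le w\tau$ off $S_w$. Put
\[
M=\sum_wd_ww|S_w|,\qquad Z=\sum_wd_w\nm{h_{S_w}}_1=\nm{h\otimes\tilde a}_{(M)}\ge M\tau.
\]
The function $N\mapsto\nm{h\otimes\tilde a}_{(N)}$ is linear between consecutive values of $M$, starting from $0$, and is constant after the last. These values are at most $2s$ apart, and $N\mapsto\nm h_{(N)}$ is concave and nondecreasing. So it is enough to prove $Z\le73\nm h_{(M)}$ when $M\le3s$. For such $M$ we have $\theta\ge\log(en/s)$.

{\it Step 5: Using the equations.} Let $T_y=\{i:|h_i|>y\}$ and $t(y)=\min\{M,|T_y|\}$. Consider a cell $E$ that meets $S_w$ in a layer of width $w$. Choose $i\in E\cap S_w$ with $|h_i|$ largest, so that it is also largest in $E$. The entries of $h$ on $E$ add up to zero, whence
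\[
|h_i|\le w\tau/2+\Delta,\qquad\text{where }\Delta:=\sum_{j\in E\setminus\{i\}}(|h_j|-\tau/2)_+.
\]
As $|h_i|\ge w\tau$, we get $|h_i|\le2\Delta$. The other entries in $E\cap S_w$ have magnitude at least $\tau$, so their magnitudes also add up to at most $2\Delta$. Consequently
\[
\nm{h_{E\cap S_w}}_1\le4\Delta=4\int_{\tau/2}^\infty(|E\cap T_y|-1)_+\,dy.
\]
Summing over all such cells gives $QZ\le4\int_{\tau/2}^\infty F(y)\,dy$, where $F$ is the sum of the integrands.

Each layer of width $w$ has at most $|S_w|$ such cells, so $F(y)\le QM$. If $0<|T_y|\le M$, use the configuration with $T=T_y$ and $U_w=S_w\cap T_y$. Here $U_w=T_y$ for $w\le y/\tau$, and $U_w=S_w$ for $w>y/\tau$. Cutting buckets into cells can only reduce the count, so $F(y)\le K$. In all cases, therefore,
\[
F(y)\le9Qt(y)+\frac5\theta\Big[H(t(y))+\sum_{w>y/\tau}H(|S_w|)\Big].
\]
Since $|S_w|\le t(y)$ for $y<w\tau$, we have $w\tau H(|S_w|)\le2\int_{w\tau/2}^{w\tau}H(t(y))\,dy$. These intervals do not overlap. Integrating and using (\ref{eq:kf}), we find
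\begin{equation}\label{eq:QZ}
QZ\le36Q\nm h_{(M)}+\frac{60}\theta\int_{\tau/2}^\infty H(t(y))\,dy.
\end{equation}

{\it Step 6: The entropy integral.} Put $x=2y/\tau\ge1$. For an integer $t\ge1$, we have both $t\log(M/t)\le2t\log x+M/x^2$ and $\log(M/t)\le2\log(2s)$. Hence
\[
H(t(y))\le t(y)\big[\theta+2\log\min\{x,2s\}\big]+M/x^2.
\]
The smallest power of two above $1/(2\beta)$ is at most $1/\beta$, so
\[
\log\min\{x,2s\}\le\log(2/\beta)+\#\{w\in W:w\tau\le y\}.
\]
Moreover $\int_{\tau/2}^\infty Mx^{-2}\,dy=M\tau/2\le Z$. Because every $d_w\ge1$, we also have
\[
\sum_w\int_{w\tau}^\infty t(y)\,dy\le\sum_w\nm{h_{S_w}}_1\le Z.
\]
Thus the integral in (\ref{eq:QZ}) is at most
\[
(\theta+2\log(2/\beta))\nm h_{(M)}+3Z\le3\theta R\nm h_{(M)}+3Z.
\]
It follows that $QZ\le(36Q+180R)\nm h_{(M)}+180Z$. Since $Q\ge360R\ge360$, we conclude that $Z\le73\nm h_{(M)}$. $\qed$

{\bf Proof of Theorem \ref{thm:upper}:} If $\Gamma$ exceeds a small constant, which in (b) may depend on $\zeta$, use the identity matrix. Otherwise fix an admissible pair $(a,b)$ of cost at most $\beta=2\Gamma$. Note that $\mu\ne0$. We shall verify (\ref{eq:nsp}).

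(a) Let $\Lambda=1+3\log L$, and define
\[
G_0=\sum_i\mu_i\sqrt{\frac{\min\{\log(en/i),\Lambda\}}n},\qquad G_1=\sqrt{\frac Ln}\sum_{i\le n/L^3}\mu_i.
\]
Then $G\le G_0+G_1$. If $k\le n/L^2$, then $k+i\le2n/L^2$ in the second sum, so $G_1\le\sqrt{2/L}\,\nm{\om'}_\mu$. If $k>n/L^2$, then $G_1\le k\la_k/\sqrt n$. In this case (\ref{eq:energy}) gives $k\la_k^2\le3\nm\mu_2^2\le3\la_k\nm\mu_1$, so $G_1\le3G_0$. Either way,
\[
G\le4G_0+\sqrt{2/L}\,\nm{\om'}_\mu.
\]
Put $a'=4\sqrt{2\beta/L}\,\om$, so that $\nm{a'}_2^2\le32\beta$. By (\ref{eq:adm}) and Lemma \ref{lem:om}, for all $h$ and all $|S|=k$,
\begin{equation}\label{eq:three}
\nm{h_S}_\la\le\nm{h\otimes a}_\mu+\nm{h\otimes a'}_\mu+4\sqrt\beta\,G_0\nm h_2.
\end{equation}
We stack three matrices, each of which makes one term at most $\nm h_\mu/9$ on its kernel. For the first two terms, apply Lemma \ref{lem:spread} to $9a$ and $9a'$ with $s=n$, and use (\ref{eq:abel}). This takes $Cn\beta\log(e/\beta)$ rows.

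For the third term, the kernel must miss
\[
T=\{h:\nm h_2=1,\ \nm h_\mu\le36\sqrt\beta\,G_0\},
\]
which we may assume to be nonempty. Let $g'$ be the standard Gaussian vector $g$ with its entries clipped to $[-t,t]$, where $t=\sqrt{2\log(1/\beta)}$. Then $\E\nm{g-g'}_2^2\le2\beta n$. By (\ref{eq:abel}),
\[
\langle g',h\rangle\le\nm h_\mu\max_{N\le n}\frac{\nm{g'}_{(N)}}{\nm\mu_{(N)}}.
\]
Split the sum defining $G_0$ at $N$, and use $\mu_i\le\nm\mu_{(N)}/N$ for $i>N$. This gives $\sqrt nG_0\le\nm\mu_{(N)}(\sqrt\Lambda+\sqrt2\,n/N)$. As $\nm{g'}_{(N)}\le\min\{\nm g_1,Nt\}$, we obtain
\[
\E\sup_{h\in T}\langle g,h\rangle\le\sqrt{2\beta n}+36\sqrt{\beta n}\,(\sqrt\Lambda+\sqrt2\,t).
\]
By Theorem \ref{thm:gordon}, $Cn\beta(\Lambda+\log(1/\beta))+2$ rows suffice. The additive constant is absorbed, because $n\Gamma\ge1/3$.

(b) Let $s=\lfloor n^{1-\zeta}\rfloor$. Since $\mu_i=0$ when $k+i>s$, we have $G\le\sqrt{sL/n}\,\nm{\om'}_\mu$. Hence (\ref{eq:three}) holds without its last term if we take $a'=4\sqrt{\beta sL/n}\,\om$. Here $\nm{a'}_2^2\le16\beta L^2n^{-\zeta}\le C_\zeta\beta$. Apply Lemma \ref{lem:spread} to $9a$ and $9a'$ with this $s$. Because $\beta\ge1/(3n)$, the factor $R$ is bounded in terms of $\zeta$. $\qed$

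{\bf Proof of Theorem \ref{thm:univ}:} Let $\rho=8m/n$. If $48^2\rho L>1$, take the identity. Otherwise let $U$ be given by Lemma \ref{lem:spread} with $a=48\sqrt\rho\,\om$, $\beta=48^2\rho L$ and $s=n$. It has the stated number of rows.

Let $x\in\R^k$ have nonzero entries and be a point of differentiability of $f(\cdot,0)$, with gradient $\alpha$. Such points are dense. The subdifferential of $f$ at $(x,0)$ has the form $\{\alpha\}\times B$, and the support function $\phi$ of $B$ is a symmetric seminorm on $\R^{n-k}$. Every $v\in B$ satisfies $\nm v_\infty\le\min_q|\alpha_q|$. Indeed, a signed exchange of two entries of $(\alpha,v)$ would otherwise give a functional of dual norm one whose value at $(x,0)$ exceeds $f(x,0)$. So $\phi(z)\le\nm\alpha_2\nm z_2$ for $k$-sparse $z$. Separating the $k$ largest entries of an arbitrary $z$, and using $z_{k+i}^*\le\om_i'\nm z_2$, gives
\[
\phi(z)\le(\nm\alpha_2+\phi(\om'))\nm z_2.
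\]

Weak exactness of $(A,f)$ at the signed permutations of $(x,0)$ implies that $\sum_q|\alpha_q||h_{j_q}|\le\phi(h_{S^c})$ for all $h\in\ker A$ and all $S=\{j_1,\dots,j_k\}$ of size $k$. Use Lemma \ref{lem:small} with $u_q=|\alpha_q|$. By (\ref{eq:head}),
\[
\tfrac12\nm\alpha_2^2\le(\nm\alpha_2+\phi(\om'))\sqrt\rho\,\nm\alpha_2,
\qquad\text{so that}\qquad\nm\alpha_2\le4\sqrt\rho\,\phi(\om').
\]

Now let $h\in\ker U$. By (\ref{eq:spread}), Lemma \ref{lem:om} and the dominance principle,
\[
\phi(h_1^*,\dots,h_{n-k}^*)\ge12\sqrt\rho\,\phi(\om')\nm h_{[k]}\ge3\nm\alpha_2\nm h_{[k]}.
\]
Deleting $k$ entries lowers the left side by at most $\nm\alpha_2\nm h_{[k]}$. Hence $\phi(h_{S^c})\ge2\nm\alpha_2\nm h_{[k]}$ whenever $|S|=k$. If $\tilde x$ is a permutation of $(x,0)$ with support $S$, the subgradient inequality gives
\[
f(\tilde x+h)\ge f(\tilde x)-\nm\alpha_2\nm h_{[k]}+\phi(h_{S^c})\ge f(\tilde x)+\nm\alpha_2\nm h_{[k]}.
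\]
Finally $\nm\alpha_2\ge f(x,0)/\nm x_2\ge\min_{\nm z_2=1}f(z)>0$. With this constant in place of $\nm\alpha_2$, the inequality extends by continuity to all $k$-sparse $\tilde x$, and Lemma \ref{lem:nsp}(ii) applies. $\qed$

\section{Special Cases}\label{sec:spec}

We now evaluate $\Gamma$ for several families of weights. Zero weights, which \cite{AV} excludes, are only a convenience in these examples. Replacing them by a sufficiently small positive number preserves (\ref{eq:nsp}) and changes $\Gamma$ by at most a factor of two.

First consider the norm $\nm\cdot_{(s)}$, where $2k\le s\le n^{1-\zeta}$. Let $p=\lfloor(s-k)/k\rfloor$, and let $a$ have $p$ entries equal to $1/p$. Then $\nm{u\otimes a}_\mu=\nm u_1$, so $\Gamma\le1/p$. With (\ref{eq:energy}), this shows that $\Gamma\asymp k/s$ and
\begin{equation}\label{eq:kyfan}
m_k(\la)\asymp_\zeta nk/s.
\end{equation}
For $s=2k$ this norm equals the $\ell_1$-norm on all $2k$-sparse vectors, yet it needs $cn$ rows. So the decomposability hypothesis of \cite{AV}, which is worded for pairs of $k$-sparse vectors, has to be imposed on vectors of larger support too, as it is in the proofs there.

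Next let $\la_i=i^{-p}$ and $k\le n/2$. If $p>1/2$, then (\ref{eq:energy}) gives $m_k(\la)\ge c_pn$. If $0\le p<1/2$, then $G\asymp_p\nm\mu_2$, and the pair $(0,\nm{\la^0}_2/G)$ shows that $\Gamma\asymp_p(k/n)^{1-2p}$. In the critical case $p=1/2$ we have $\mu=\om'$. By Lemma \ref{lem:om}, the pair with $a=4\nm{\la^0}_2\nm\mu_2^{-2}\om$ and $b=0$ is admissible. Therefore
\[
\Gamma\asymp\frac{\log(ek)}{\log(en)}\qquad\text{for }k\le\sqrt n,
\]
while $\Gamma\asymp1$ for larger $k$. Since $b=0$, Lemma \ref{lem:spread} alone gives $m_k(\la)\le Cn\Gamma\log(e/\Gamma)$. Thus the weights $i^{-1/2}$ permit $o(n)$ measurements if and only if $k=n^{o(1)}$.

The third example shows why the tensor product is needed. Let $k$ be large, $n=k^2$ and $s=\lfloor k\log^2k\rfloor$. Let $\la_i=i^{-1/2}$ for $i\le k$, followed by $s$ weights equal to $k^{-1/2}$ and then by zeros. The ratio in (\ref{eq:energy}) is of order $1/\log k$. However, for $u=\la^0$ we have
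\[
\sum_q(u_qa_i-\tau)_+\le\int_0^\infty(a_iq^{-1/2}-\tau)_+\,dq=a_i^2/\tau.
\]
By (\ref{eq:kf}), $\nm{u\otimes a}_{(s)}\le2\sqrt s\,\nm a_2$. Since $G\nm u_2\to0$, an admissible pair of cost at most one satisfies $\log k\le2\nm a_2\log k+o(1)$. Hence $\Gamma\ge1/4-o(1)$ and $m_k(\la)\ge cn$.

Finally, we show that the factor $L$ in Theorem \ref{thm:univ} cannot be dropped. Let $n$ be large, $k=1$ and $n^{-1/4}\le\beta\le1$. For each integer $N\in[1/\beta,\sqrt n]$, take the weight $1$, followed by $N$ weights $(\beta N)^{-1/2}$ and then by zeros. A constant vector $a$ of length $N$ gives $\Gamma\le\beta$, so each of these norms needs at most $C\beta n$ rows.

Suppose that one matrix with $m'\le c_0n$ rows serves them all. The pair $(a,b)$ in the proof of Theorem \ref{thm:lower} depends only on the matrix, so it is admissible for all of them. Here $G\le\sqrt L\,n^{-1/8}$, and so $\nm a_{(N)}\ge\frac12\sqrt{\beta N}$ throughout the range of $N$. Hardy's inequality gives
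\[
4\nm a_2^2\ge\sum_N\big(\nm a_{(N)}/N\big)^2\ge c\beta L.
\]
Thus a common matrix needs $c\min\{n,\beta nL\}$ rows.

\section{Sample Sizes}

We now compare $m_k(\la)$ with the number of rows required by the approach of \cite{AV}, in which a random matrix is drawn and an isometry condition is checked. Assume that $k\le n/4$ and $\mu\ne0$, and define
\[
\kappa:=\frac{\nm\mu_1/n}{\nm{\la^0}_2/\sqrt k}\in(0,1].
\]
Part (a) below is a routine consequence of known estimates; compare \cite{TG}. The other parts show how far this approach can go.

\begin{theorem}\label{thm:rip}
(a) If $\delta_{2k}\le\kappa/6$, then $(A,\nm\cdot_\la)$ is near ideal.

(b) Some $A$ with $\delta_{2k}\le44\kappa+12k/n$ is not weakly exact for $\nm\cdot_\la$.

(c) If a condition $\delta_{2k}\le\delta$ guarantees weak exactness, then every matrix that satisfies it has $m\ge c\min\{n,k/\kappa^2\}$.

(d) A matrix with $m\le n/4$ rows and independent standard Gaussian entries is weakly exact with probability at most $C\sqrt{m/n}\;G/\nm{\la^0}_2$.
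\end{theorem}

{\bf Proof:} (a) Chebyshev's sum inequality gives $\nm h_\mu\ge\nm\mu_1\nm h_1/n$. By Theorem \ref{thm:ripknown}, every $h\in\ker A$ satisfies
\[
\nm{h_S}_\la\le\nm{\la^0}_2\nm h_{[k]}\le\frac\kappa3\nm{\la^0}_2\frac{\nm h_1}{\sqrt k}\le\frac13\nm h_\mu.
\]

(b) Let $S=\{1,\dots,k\}$ and $u=\la^0/\nm{\la^0}_2$. Let $h$ equal $u$ on $S$ and the constant $t=\nm{\la^0}_2/(2\nm\mu_1)$ elsewhere. Then $\nm{h_S}_\la=2\nm{h_{S^c}}_\mu$. Define
\[
\psi(z)=\frac{\sum_{i>k}z_i}{(n-k)t},\qquad Az=z-\psi(z)h.
\]
Since $Ah=0$, weak exactness fails by Lemma \ref{lem:nsp}(i). If $z$ is a $2k$-sparse unit vector, then $|\psi(z)|\le p:=\sqrt{2k}/((n-k)t)\le4\sqrt2\,\kappa$. Hence
\[
\big|\nm{Az}_2^2-1\big|\le2p(1+\sqrt{2k}\,t)+p^2(1+(n-k)t^2)=2p+p^2+\frac{6k}{n-k}\le44\kappa+\frac{12k}n.
\]

(c) By (b), $\delta<44\kappa+12k/n$. If $\delta\le2/3$, apply Theorem \ref{thm:ripknown}. Otherwise $\kappa$ or $k/n$ exceeds an absolute constant, and the claim follows from $m\ge k$.

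(d) With $S$ and $u$ as above, let $z$ be the solution of $A_{S^c}z=-A_Su$ of least Euclidean norm. The law of $z$ is rotation invariant, and the formula for the mean of an inverse Wishart matrix gives
\[
\E\nm z_2^2=\frac m{n-k-m-1}\le\frac{4m}n.
\]
A uniformly distributed unit vector $v\in\R^{n-k}$ satisfies $\E v_i^*\le C\sqrt{\log(en/i)/n}$. Hence $\E\nm z_\mu\le C\sqrt{m/n}\,G$. Weak exactness requires $\nm z_\mu\ge\nm{\la^0}_2$, and Markov's inequality completes the proof. $\qed$

For the norm $\nm\cdot_{(s)}$ we have $\kappa\asymp s/n$ and $G\le Cs\sqrt{\log(en/s)/n}$. So RIP conditions require on the order of $\min\{n,k(n/s)^2\}$ rows, and Gaussian matrices require as many up to a factor of $\log(en/s)$. By (\ref{eq:kyfan}), the optimum is $k(n/s)$.

For the weights $i^{-1/2}$ we have $k/\kappa^2\ge n/4$ and $G\le C$. So neither approach succeeds with $o(n)$ rows, even when $k=1$. The matrices of Lemma \ref{lem:spread} do so whenever $k=n^{o(1)}$.

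\section{Conclusions}

The number of measurements needed for near-ideal behavior of sorted $\ell_1$-norm minimization is $n\Gamma$, to within a logarithm in general and to within a constant for weights that vanish beyond $n^{1-\zeta}$. The isometry condition of \cite{AV} can be relaxed to order $\kappa$, but not beyond order $\kappa+k/n$, and even the relaxed condition can miss the optimal number of rows by a power of $n$. Two questions remain open. One is to identify the exact logarithmic factor for every weight vector. The other is to construct the matrices of Lemma \ref{lem:spread} deterministically.

\end{document}
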